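# The minimax rate of semi-supervised novelty detection

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Novelty detection, Neyman-Pearson classification, contamination model, VC dimension, minimax rate.

**Abstract**

In semi-supervised novelty detection, the learner receives $m$ nominal examples and $n$ unlabeled examples, of which an unknown proportion $\pi$ are novelties. Blanchard, Lee and Scott reduced this problem to Neyman-Pearson classification. Over a class of VC dimension $V$, their detector meets the false positive level $\alpha$ approximately, and its excess false negative rate is bounded by a multiple of $\pi^{-1}\sqrt{V\log N/N}$, where $N=\min(m,n)$.

We determine the optimal excess false negative rate up to absolute constants, jointly in $m$, $n$, $V$, $\pi$, the confidence parameter, and $\alpha\le1/3$. It is attained by a randomized detector that respects the level $\alpha$ without slack, does not know $\pi$, and needs no condition on the distributions. When $\alpha\le\pi^2$, the rate is the same as with $n\pi$ labeled novelties. When few training points fall in the rejection region, the two sample sizes interact, and no pair of separate sample complexities describes the problem.

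## 1 Introduction

A novelty detector must recognize patterns of a kind for which no labeled example exists. In *semi-supervised novelty detection* (SSND), it is trained on $m$ i.i.d. points from a nominal distribution $P_0$ and an independent sample of $n$ i.i.d. points from
$$P_X=(1-\pi)P_0+\pi P_1 .$$
Both $P_0$ and the novelty distribution $P_1$ are unknown, as is $\pi$. The aim is a small false negative rate (FNR) $R_1$, subject to a false positive rate (FPR) $R_0\le\alpha$. The benchmark is the best FNR $R^*_{1,\alpha}$ available under this constraint in a class $\mathcal F$ of VC dimension $V$.

Blanchard et al. [2009, Theorems 1 and 2] solve SSND by applying Neyman-Pearson (NP) classification to $P_0$ and $P_X$. Their assumption **(A)** requires an optimal $f^*\in\mathcal F$ with $R_0(f^*)=\alpha$. Under it, constrained empirical risk minimization satisfies, with probability $1-\delta$,
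$$R_0(\hat f)\le\alpha+C\epsilon_m,\qquad R_1(\hat f)-R^*_{1,\alpha}\le\frac{C(\epsilon_m+\epsilon_n)}{\pi},\qquad \epsilon_k=\sqrt{\frac{V\log k+\log(1/\delta)}{k}} .\tag{1}$$
(We index the FPR slack by the nominal sample size.) The FNR bound is empty unless the unlabeled sample contains more than about $\sqrt n$ novelties, whatever the value of $\alpha$. The slack can also be much larger than $\alpha$ itself.

We replace (1) by an optimal bound. Our detector satisfies $R_0\le\alpha$ and does not need **(A)**. Let $N=\min(m,n)$. For fixed $\delta$ and $N\alpha\ge V\log(e/\alpha)$, its excess FNR is at most of order
$$\sqrt{\frac{V}{m\alpha}}+\sqrt{\frac{V}{n\pi}}+\frac1\pi\sqrt{\frac{V\alpha\log(e/\alpha)}{N}} .$$
The three terms are the costs of certifying the level, of seeing only $n\pi$ novelties, and of finding them among nominal points. For smaller $N\alpha$ the third term takes a different form. We give one formula for all regimes, including the dependence on $\delta$, and prove that no learning rule improves on it when $\alpha\le1/3$.

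Section 2 discusses earlier work, and Section 3 explains how the reduction is modified. Section 4 gives the detector and its guarantee. Section 5 gives the lower bound and some consequences. The longer proofs are in Appendix A, and the deviation inequalities they use are in Appendix B.

## 2 Related work

*Neyman-Pearson classification*: This is the case $\pi=1$. The VC bounds behind (1) are due to Cannon et al. [2002] and Scott and Nowak [2005]. Rigollet and Tong [2011] enforce the level without slack for convex surrogate losses, and point out an obstruction for the binary loss. Kalan and Kpotufe [2024] find the distribution-free rates in $n$ up to logarithms, for a known null or with slack. Inserting their generic rate $\sqrt{V/n}$ into the reduction still gives $\pi^{-1}\sqrt{V/n}$.

*Learning from contaminated samples*: Liu et al. [2018] calibrate a given anomaly score to guarantee a detection rate, using an upper bound on $\pi$. Marandon et al. [2024] control the false discovery rate in SSND and analyze power through constrained empirical risk minimization. Mansouri and Ben-David [2025] bound the sample complexity of positive-unlabeled learning under the misclassification loss. With full supervision, Aghbalou et al. [2023] obtain bounds governed by the number of minority examples, as in our second term. We know of no earlier matching bounds for SSND in $\alpha$ and $\pi$.

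*Optimal PAC learning*: Simon [2015] and Aden-Ali et al. [2024] reduce or remove logarithmic factors by showing that the error regions of separately trained classifiers overlap little. Rawal and Zhivotovskiy [2026] bound all moments of this overlap. The proof of Lemma 3 adapts that idea to mixtures of classifiers with nonzero empirical error. Mathiasen et al. [2026] give the optimal agnostic bound in terms of the best error in the class. Such bounds do not directly yield ours, because for small $\pi$ no classifier separates $P_0$ from $P_X$ well.

*Other techniques*: Our weight update has the product form of Cesa-Bianchi et al. [2007], with gains resembling the mixture likelihood gradients of Helmbold et al. [1997]. Lemma 7 is a localized form of the relative deviation bound of Li et al. [2001]. The lower bound plants a set among many candidates, as in combinatorial testing [Addario-Berry et al., 2010].

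## 3 Refining the reduction

Write $Pg=\int g\,dP$. A randomized classifier is a measurable $g:\mathcal X\to[0,1]$, where $g(x)$ is the probability of declaring $x$ novel. Put
$$R_0(g)=P_0g,\qquad R_1(g)=1-P_1g,\qquad R_X(g)=1-P_Xg .$$
Let $\alpha\in(0,1)$, and let $\mathcal F$ be a class of $\{0,1\}$-valued classifiers of VC dimension at most $V$, where $V\ge1$. To avoid questions of measurability we take $\mathcal F$ countable. The benchmark is $R^*_{1,\alpha}=\inf\{R_1(f):f\in\mathcal F,\ R_0(f)\le\alpha\}$.

The reduction of Blanchard et al. rests on the identity
$$\pi\big(R_1(g')-R_1(g)\big)=R_X(g')-R_X(g)+(1-\pi)\big(R_0(g')-R_0(g)\big).\tag{2}$$
Assumption **(A)** serves to control the last term. Their Appendix B enforces it at the population level by mixing with the constant classifier $1$. We need a version of this device that works from an estimate of the FPR.

**Lemma 1** *Let $\pi>0$, suppose $R_0(g)\le U\le\min\{\alpha,R_0(g)+\eta\}$, and define*
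$$g^+=1-\frac{1-\alpha}{1-U}(1-g).\tag{3}$$
*Then $g\le g^+\le1$ and $R_0(g^+)\le\alpha$. Moreover, every $g'$ with $R_0(g')\le\alpha$ satisfies*
$$R_1(g')-R_1(g)\le\pi^{-1}\big(R_X(g')-R_X(g^+)+\eta\big).$$

**Proof** The fraction in (3) lies in $(0,1]$, so $g\le g^+\le1$. Also
$$R_0(g^+)=\alpha-\frac{1-\alpha}{1-U}\big(U-R_0(g)\big)\in[\alpha-\eta,\alpha].$$
Apply (2) to $g'$ and $g^+$, and use $R_1(g^+)\le R_1(g)$. Only this last step needs $\pi>0$. ■

Two further changes are needed. First, feasible classifiers have small nominal mass, so their empirical errors fluctuate much less than (1) allows. Second, an empirically feasible $f$ may overshoot the level. Scaling $f$ down uniformly corrects this, but the resulting FNR bound is the overshoot divided by $\alpha$. That loses a factor of order $\sqrt{\log(1/\alpha)}$ or more.

We therefore learn a function $u:\mathcal X\to[0,1]$ indicating *where* to scale down. Replacing $f$ by $f(1-u)$ will remove the logarithm from the overshoot. On the part removed, $P_X$ will have little more than a constant multiple of the nominal mass. Removing nominal mass there costs order $1/\pi$ per unit, in place of $1/\alpha$.

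## 4 Optimal performance guarantees

### 4.1 The main result

Fix $\delta\in(0,1/8]$ and set
$$t=\log(1/\delta),\qquad d=V+t,\qquad \varepsilon=\sqrt{\frac d{m\alpha}},\qquad \bar\alpha=\min\{1,\max(\alpha,d/m)\},$$
$$L=\log(e/\bar\alpha),\qquad D=VL+t,\qquad a=\alpha+\frac Dm,\qquad\gamma=\sqrt{\frac{aD}m}.$$
In the case of interest, $\varepsilon\le1$, we have $\bar\alpha=\alpha$. The rate is
$$\rho=\sqrt{\frac d{m\alpha}}+\sqrt{\frac d{n\pi}}+\frac\Gamma\pi,\qquad\text{where}\qquad\Gamma=\frac{D}{N\log\big(1+\sqrt{D/(Na)}\big)}.\tag{4}$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Theorem 2** *There is a learning rule, depending only on $\mathcal F,V,\alpha,\delta$, whose output $\hat g$ satisfies the following. For all $m,n\ge1$, all $P_0,P_1$ and all $\pi\in(0,1]$, with probability at least $1-\delta$,*
$$R_0(\hat g)\le\alpha\qquad\text{and}\qquad R_1(\hat g)-R^*_{1,\alpha}\le C\min(1,\rho).$$
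*The FPR guarantee also holds when $\pi=0$.*

We will often use
$$\max(\alpha\varepsilon,D/m)\le\gamma\le a,\qquad\gamma\le\sqrt{aD/N}\le\Gamma,\qquad\sqrt{d/(N\pi)}\le\rho.\tag{5}$$
The lower bound on $\Gamma$ follows from $\log(1+z)\le z$. The last inequality is clear if $N=n$. If $N=m$, it follows from $d/(m\pi)=\varepsilon\cdot\alpha\varepsilon/\pi\le\varepsilon\Gamma/\pi\le\rho^2$.

Each basic deviation event below is given failure probability $\delta/100$, which changes $t$ by a constant factor only. No proof uses more than 100 such events, and "w.h.p." means outside their failure sets.

### 4.2 The detector

We may assume $0\in\mathcal F$. Adding one function raises the VC dimension by at most one, which affects only constants.

If $\varepsilon>1$ or $N<5$, return $0$. By (5), Theorem 2 is then trivial. Otherwise form five disjoint pairs of blocks, each with $\lfloor m/5\rfloor$ nominal points and $T=\lfloor N/5\rfloor$ unlabeled points. Let $\hat P_0,\hat P_X$ be the empirical measures of the pair in use, and put
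$$\hat{\mathcal F}=\{f\in\mathcal F:\hat P_0f\le\alpha+\tau\},\qquad\tau=c_1(\alpha\varepsilon+d/m).\tag{6}$$
Always $\tau\le2c_1\gamma$, and $\tau\le2c_1\alpha\varepsilon$ when $\varepsilon\le1$. The absolute constants $c_1,\dots,c_4$ are fixed in the proofs, in that order.

1. On the first pair, choose a maximal set $\mathcal N\subset\hat{\mathcal F}$ whose distinct members satisfy $(\hat P_0+\hat P_X)|f-f'|>c_2\Gamma$. Do so greedily along a fixed enumeration of $\mathcal F$. The set $\mathcal N$ is finite and nonempty.

2. From the second pair take nominal points $Z_1,\dots,Z_T$ and unlabeled points $X_1,\dots,X_T$. Start from $w_0(f)=1/|\mathcal N|$ for $f\in\mathcal N$. For $i=1,\dots,T$, set
$$h_i=\frac{\sum_fw_{i-1}(f)f}{\sum_fw_{i-1}(f)},\qquad u_i=\frac\varepsilon{\varepsilon+h_i},\qquad w_i(f)=w_{i-1}(f)\Big(1+\frac{(fu_i)(X_i)-(fu_i)(Z_i)}4\Big).$$
Let $\bar h$ and $\bar u$ be the averages of the $h_i$ and of the $u_i$.

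3. Repeat steps 1 and 2 on the third and fourth pairs, obtaining $\bar h'$ and $\bar u'$. Put $u=\max(\bar u,\bar u')$.

4. On the fifth pair define, for $f\in\hat{\mathcal F}$,
$$\theta_f=\min\Big\{1,\frac{\tau+c_3\gamma}{\hat P_0(fu)}\Big\},\qquad g_f=\frac{f(1-\theta_fu)}{1+c_4\varepsilon},\qquad U_f=\min\{\alpha,\hat P_0g_f+c_3\gamma\},$$
with $\theta_f=1$ if $\hat P_0(fu)=0$. Form $g_f^+$ from $g_f$ and $U_f$ by (3). Return as $\hat g$ a classifier $g_f^+$ maximizing $\hat P_Xg_f^+$.

The maximum exists because the objective depends only on the values of $f$ on the fifth pair.

### 4.3 Analysis

The next two lemmas state the properties of $u$ announced in Section 3. They are proved in Appendix A.

**Lemma 3** *For any $\pi\in[0,1]$, w.h.p. the fifth nominal block satisfies*
$$P_0\big(f(1-u)\big)\le\hat P_0f+C\alpha\varepsilon\qquad\text{for all }f\in\mathcal F.$$

**Lemma 4** *Suppose $\pi>0$ and $\rho\le1$, and fix $f^*\in\mathcal F$ with $R_0(f^*)\le\alpha$. Then w.h.p.*
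$$P_X(f^*u)\le4P_0(f^*u)+C\pi\rho .$$

**Proof of Theorem 2** The function $u$ is independent of the fifth pair. For $\theta\in[0,1]$, the function $f(1-\theta u)$ is a mixture of the functions $f\mathbf 1_{\{u\le v\}}$, $v\in[0,1]$. By right continuity, rational $v$ suffice to bound their deviations. Lemmas 8 and 9 therefore give, w.h.p., for all $f\in\hat{\mathcal F}$ and $\theta\in[0,1]$,
$$\big|(\hat P_0-P_0)\big(f(1-\theta u)\big)\big|\le c_3\gamma.\tag{7}$$
This fixes $c_3$. If $\pi>0$ and $\rho\le1$, the same lemmas and (5) also give
$$\big|(\hat P_X-P_X)\big(f(1-\theta u)\big)\big|\le C\pi\rho.\tag{8}$$

*False positives.* Let $f\in\hat{\mathcal F}$. If $\theta_f<1$, then (7) yields
$$P_0g_f\le\hat P_0f-(\tau+c_3\gamma)+c_3\gamma\le\alpha .$$
If $\theta_f=1$, Lemma 3 yields $P_0(f(1-u))\le\alpha+\tau+C\alpha\varepsilon\le\alpha(1+c_4\varepsilon)$ for a suitable $c_4$. Again $P_0g_f\le\alpha$. Together with (7), this shows
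$$R_0(g_f)\le U_f\le\min\{\alpha,R_0(g_f)+2c_3\gamma\}.$$
By the first part of Lemma 1, which does not involve $\pi$, every $g_f^+$ has FPR at most $\alpha$.

*False negatives.* We may assume $\rho\le1$. Fix $f^*\in\mathcal F$ with $R_0(f^*)\le\alpha$ and $R_1(f^*)\le R^*_{1,\alpha}+\varepsilon$. By Lemma 8, $f^*\in\hat{\mathcal F}$ w.h.p.

Each $g_f^+$ is a constant plus a multiple, between $0$ and $1$, of $f(1-\theta_fu)$. So (8) and the choice of $\hat g$ give $R_X(\hat g)-R_X(g_{f^*}^+)\le C\pi\rho$. Lemma 1 and $\gamma\le\pi\rho$ now imply
$$R_1(\hat g)\le R_1(g_{f^*})+C\rho\le R_1(f^*)+\theta_{f^*}P_1(f^*u)+c_4\varepsilon+C\rho .$$
By (7) with $\theta=0$ and $\theta=1$,
$$\theta_{f^*}P_0(f^*u)\le\theta_{f^*}\hat P_0(f^*u)+2c_3\gamma\le\tau+3c_3\gamma\le C\pi\rho .$$
Since $\pi P_1\le P_X$, Lemma 4 gives $\theta_{f^*}P_1(f^*u)\le C\rho$. ■

### 4.4 Comparison with the original rule

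The term $\varepsilon$ in (4) comes from forbidding slack. If slack is accepted, the deviation bounds of Appendix B sharpen (1) for the original rule, run with a smaller tolerance.

**Proposition 5** *Assume **(A)**. Let $\hat f$ maximize $\hat P_Xf$ over the set (6), computed from the full samples. With probability at least $1-\delta$,*
$$R_0(\hat f)\le\alpha+C\gamma,\qquad R_1(\hat f)-R^*_{1,\alpha}\le C\Big(\sqrt{\frac d{n\pi}}+\frac\Gamma\pi\Big).$$

**Proof** By Lemmas 8 and 9, w.h.p. $f^*\in\hat{\mathcal F}$, $R_0(\hat f)\le\alpha+C\gamma$, and $R_X(\hat f)-R_X(f^*)\le C(\Gamma+\sqrt{\pi d/n}+d/n)$. If $d\le n\pi$, apply (2) with $R_0(f^*)=\alpha$. Otherwise the FNR bound is trivial. ■

To compare this with (1), we note that
$$\Gamma\le C\sqrt{pd/N}\qquad\text{whenever }\max(\sqrt{\bar\alpha},d/N)\le p\le1.\tag{9}$$
Indeed, let $y=\sqrt{d/(Np)}\le1$. By concavity, $\log(1+\sqrt{D/(Na)})\ge y\log(1+\sqrt{p/a})$. Since $D\le dL$, we get $\Gamma\le pyL/\log(1+\sqrt{p/a})$. Finally $a\le2\bar\alpha L$, so $p/a\ge e^{(L-1)/2}/(2L)$ and the last logarithm is at least $cL$.

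For $d\le N$, taking $p=1$ gives $\Gamma\le C\sqrt{d/N}$. Also $\gamma^2\le2\bar\alpha L^2d/m\le Cd/m$. Thus Proposition 5 implies (1) with the factors $\log k$ removed.

## 5 The rate cannot be improved

Let $\mathcal X=\{0,1,2,\dots\}$, and let $\mathcal F_V$ consist of the indicators of the sets $\{0\}\cup A$ with $|A|\le V$. This class has VC dimension $V$.

**Theorem 6** *Let $\mathcal F=\mathcal F_V$, $\alpha\le1/3$, $\delta\le1/8$, $m,n\ge1$ and $\pi\in(0,1]$. Consider any learning rule. It may know $\pi$, use internal randomness, and return any randomized classifier $\hat g$. There are $P_0,P_1$ such that, with probability greater than $\delta$,*
$$R_0(\hat g)>\alpha\qquad\text{or}\qquad R_1(\hat g)-R^*_{1,\alpha}>c\min(1,\rho).$$

The proof is in Appendix A. By Theorems 2 and 6, $\min(1,\rho)$ is the minimax rate over classes of VC dimension $V$. We record four consequences, writing $\asymp$ for equality up to absolute constants.

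*Two regimes.* Directly from (4),
$$\Gamma\asymp\sqrt{\frac{\alpha D}N}\quad\text{if }N\alpha\ge D,\qquad\qquad\Gamma\asymp\frac{D}{N\log\big(e+\min\{D/(N\alpha),\,m/N\}\big)}\quad\text{if }N\alpha<D .$$
These correspond to Gaussian and Poisson fluctuations of the nominal count in a rejection region.

*Fewer than $\sqrt n$ novelties can suffice.* Fix $V$ and $\delta$, and take $m=n$, $\alpha=n^{-1/2}$ and $\pi=n^{-2/3}$. The FNR bound in (1) diverges, whereas the minimax rate is $n^{-1/12}\sqrt{\log n}$.

*Contamination can be free.* If $\alpha\le\pi^2$, then
$$\min(1,\rho)\asymp\min\Big\{1,\sqrt{\frac d{m\alpha}}+\sqrt{\frac d{n\pi}}\Big\}.$$
To see this, assume both square roots are at most one and apply (9) with $p=\pi$. This is also the rate for a pure sample of $n\pi$ novelties.

*The sample sizes interact.* Take $V=1$, $\delta=1/8$, $\pi=\alpha\log(e/\alpha)$ and a large constant $A$, and let $\alpha\to0$. Each of the choices
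$$(m,n)=\Big(\frac A\alpha,\frac A\alpha\Big),\qquad(m,n)=\Big(\frac{AL}\alpha,\frac A{\alpha\log L}\Big)$$
eventually gives $\rho\le CA^{-1/2}$. Now combine the smaller $m$ with the smaller $n$. Then $D/(Na)\le m/n=\log L$, so $\Gamma/\pi\to\infty$ for every $A$. Hence sufficiency of $(m,n)$ cannot be expressed by one threshold for $m$ and another for $n$, even up to constants.

## 6 Conclusions

The minimax excess FNR of SSND is the sum of three costs, and one detector attains it for all $\pi$ simultaneously. The factor $\pi^{-1}$ of the reduction is unavoidable, but it multiplies only the fluctuation of nominal counts in sets of small mass.

The lower bound concerns the worst class of a given dimension, and particular classes may be easier. Our detector is randomized, its constants are not optimized, and we make no claim about its running time.

## Appendix A: Proofs

### Proof of Lemma 3

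*The two averages overlap little.* We first show that w.h.p.
$$P_0(\bar h\bar h')\le C\alpha.\tag{10}$$
Fix a measurable set $B$ and $x\ge1$. Apply Lemma 7 with $s=1/2$ to the first nominal block. The function $\bar h$ is a convex combination of classifiers of empirical mass at most $\alpha+\tau\le C\alpha$. Also $V/m\le d/m\le\alpha$, and $v\mapsto v\log(e+y/v)$ is increasing for $y\ge0$. Hence, with probability at least $1-e^{-x}$,
$$P_0(\bar h\mathbf 1_B)\le C\alpha\big(\log(e+P_0(B)/\alpha)+x/d\big).\tag{11}$$

Let $Y\in[0,1]$ be a function of the first two pairs, with mean $p>0$. Define
$$H(z)=E[Y\bar h(z)]/p\in[0,1],\qquad b=\alpha\big(1+\log(1/p)/d\big).$$
Under the law of the data reweighted by $Y/p$, inequality (11) fails with probability at most $e^{-x}/p$. Integrating this tail gives, for every $B$,
$$P_0(H\mathbf 1_B)\le C\alpha\Big(\log\big(e+P_0(B)/\alpha\big)+\frac{2+\log(1/p)}d\Big)\le Cb\log\big(e+P_0(B)/b\big).$$
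Take the nonrandom set $B=\{H>v\}$, with $0<v\le1$. Then $y=P_0(B)/b$ satisfies $vy\le C\log(e+y)$, which forces $y\le Cv^{-5/4}$. For $s\in[3/2,2]$ it follows that
$$P_0H^s=\int_0^1sv^{s-1}P_0(H>v)\,dv\le Cb\int_0^1v^{-3/4}\,dv\le Cb .$$
Let $q=\lceil d\rceil\le2d$. Since $\log(1/p)\le2q\,p^{-1/(2q)}$, we have $b\le5\alpha p^{-1/(2q)}$. Therefore
$$\int\big(E[Y\bar h(z)]\big)^sP_0(dz)\le C\alpha\,(EY)^{s-1/(2q)},\qquad3/2\le s\le2.\tag{12}$$
This also holds when $EY=0$.

As $\bar h$ and $\bar h'$ are i.i.d., Fubini's theorem gives
$$E\big[P_0(\bar h\bar h')^q\big]=\int\Big(E\prod_{i=1}^q\bar h(z_i)\Big)^2P_0(dz_1)\cdots P_0(dz_q).$$
Integrate out $z_q,\dots,z_1$ in turn, using (12) with $Y=\prod_{i<j}\bar h(z_i)$ for the variable $z_j$. The exponent starts at $2$ and drops by $1/(2q)$ each time, so it stays in the permitted range. The moment is thus at most $(C\alpha)^q$. Since $q\ge t+1$, Markov's inequality proves (10).

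*Summing over layers.* Condition on the first four pairs and assume (10). Let $h=\min(\bar h,\bar h')$. Jensen's inequality gives $u\ge\varepsilon/(\varepsilon+h)$, so $u=1$ where $h=0$. For $j\ge0$ put
$$B_j=\{2^{-j-1}<h\le2^{-j}\},\qquad y_j=2^j\varepsilon,\qquad s_j=\tfrac12\min(1,y_j).$$
On $B_j$ we have $1-u\le1/(1+y_j)$. By (10), $P_0(B_j)\le C4^j\alpha$, and so $s_j^2mP_0(B_j)\le C16^jd$.

Apply Lemma 7 on the fifth nominal block with $B_j$, $s_j$ and $x=\log(100/\delta)+j+1$. The failure probabilities sum to less than $\delta/100$. Since $V\log(e+C16^jd/V)\le C(j+1)d$, w.h.p.
$$(1-s_j)P_0(f\mathbf 1_{B_j})\le\hat P_0(f\mathbf 1_{B_j})+\frac{C(j+1)d}{s_jm}\qquad\text{for all }f\text{ and }j.$$
Checking $y_j\le1$ and $y_j>1$ separately shows that $(1+y_j)(1-s_j)\ge1$ and $(1+y_j)(1-s_j)s_j\ge y_j/4$. Divide by $(1+y_j)(1-s_j)$ and sum over $j$:
$$P_0\big(f(1-u)\big)\le\hat P_0f+\frac{Cd}{\varepsilon m}\sum_{j\ge0}\frac{j+1}{2^j}\le\hat P_0f+C\alpha\varepsilon .\qquad■$$

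### Proof of Lemma 4

Since $\bar u,\bar u'\le u\le\bar u+\bar u'$, it suffices to show that w.h.p.
$$P_X(f^*\bar u)\le2P_0(f^*\bar u)+C\pi\rho.\tag{13}$$
By (5) and $\rho\le1$, we have $d\le N\pi\rho^2\le N\pi$.

*The net approximates $f^*$.* On the first pair, apply Lemma 8, and apply Lemma 9 to $\mathcal F_a$ and to $\{|f-f^*|:f\in\mathcal F_a\}$. W.h.p. $f^*\in\hat{\mathcal F}\subset\mathcal F_a$. By maximality, some $f'\in\mathcal N$ has $(\hat P_0+\hat P_X)|f'-f^*|\le c_2\Gamma$. Hence
$$(P_0+P_X)|f'-f^*|\le C\pi\rho.\tag{14}$$

*The net is small.* We claim that, on the same event,
$$\log|\mathcal N|\le CN\pi\rho.\tag{15}$$
Suppose first that $y=\sqrt{Na/D}\ge1$. By (5), $\Gamma\ge a/y=Dy/N$. For $c_2\ge2$, the packing bound of Appendix B, applied to $(\hat P_0+\hat P_X)/2$, gives
$$\log|\mathcal N|\le CV\log(e+y/a)\le CV(L+y)\le CDy\le CN\Gamma .$$

Suppose instead that $Na<D$, so that $a\le\Gamma$. Every $f\in\hat{\mathcal F}$ has $\hat P_0f\le C\Gamma$. By Lemma 9(ii), it also equals one on at most $CT\Gamma$ nominal points of the unlabeled block. These constants do not depend on $c_2$. For $c_2$ large enough, distinct members of $\mathcal N$ must therefore differ at a novel point of that block. By Lemma 9(iii) there are at most $CN\pi$ such points. Sauer's lemma gives
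$$\log|\mathcal N|\le V\log(e+CN\pi/V)\le C\sqrt{VN\pi}\le CN\pi\rho .$$

*The weight update.* Condition on the first pair, and let $W_i=\sum_fw_i(f)$. Note that $0\le h_iu_i\le\varepsilon$. Given the earlier rounds, the mean of $W_i/W_{i-1}$ is thus
$$1+\tfrac14(P_X-P_0)(h_iu_i)=1+\tfrac\pi4(P_1-P_0)(h_iu_i)\le1+\tfrac{\pi\varepsilon}4 .$$
By Markov's inequality, w.h.p. $\log W_T\le T\pi\varepsilon/4+Ct$.

For $\xi,\zeta\in[0,1]$ and $v=(\xi-\zeta)/4$,
$$\frac1{1+v}=1-v+\frac{v^2}{1+v}\le1-v+\frac{\xi+\zeta}{12}=1-\frac\xi6+\frac\zeta3 .$$
So the conditional mean of $w_{i-1}(f')/w_i(f')$ is at most $\exp\{-\frac16(P_X-2P_0)(f'u_i)\}$. It follows that
$$\frac{w_0(f')}{w_T(f')}\exp\Big\{\frac T6(P_X-2P_0)(f'\bar u)\Big\}$$
has mean at most one. Use Markov's inequality again, together with $w_T(f')\le W_T$ and (15). W.h.p.
$$\frac T6(P_X-2P_0)(f'\bar u)\le\log|\mathcal N|+\frac{T\pi\varepsilon}4+Ct\le CN\pi\rho .$$
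Since $T\ge N/10$, replacing $f'$ by $f^*$ through (14) proves (13). ■

### Proof of Theorem 6

For $x,y>0$ let $\phi(x,y)=x\log(x/y)-x+y$. We use the elementary bounds
$$(\sqrt x-\sqrt y)^2\le\phi(x,y)\le\min\big\{(x-y)^2/y,\ (x-y)\log(x/y)\big\}.$$

*A family of problems.* Choose an integer $K\ge2$ and numbers $p\ge\alpha$ and $r_1\ge r_0\ge0$ with
$$\alpha+(K-1)p\le1,\qquad r_1+(K-1)r_0\le1 .$$
Label $VK$ nonzero points by pairs $(j,k)$, with $j\le V$ and $k\le K$. For $\sigma\in\{1,\dots,K\}^V$, assign the following masses.

| | $(j,\sigma_j)$ | $(j,k)$ with $k\ne\sigma_j$ |
|---|---|---|
| $P_0^\sigma$ | $\alpha/V$ | $p/V$ |
| $P_1^\sigma$ | $r_1/V$ | $r_0/V$ |
| $P_X^\sigma$ | $q_1/V$ | $q_0/V$ |

Here $q_1=(1-\pi)\alpha+\pi r_1$ and $q_0=(1-\pi)p+\pi r_0$. The rest of $P_1^\sigma$ sits at $0$, and the rest of $P_0^\sigma$ at one further nonzero point. Define
$$G=r_1-r_0\alpha/p,\qquad I=m\phi(\alpha,p)+n\phi(q_1,q_0).$$
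All choices below satisfy $G,q_0,q_1>0$, $p-\alpha\le1/2$ and $|q_1-q_0|\le1/2$.

Say that $g$ *succeeds* for $\sigma$ if its FPR is at most $\alpha$ and its excess FNR is at most $G/4$. We claim that if a rule succeeds with probability at least $1-\delta$ for every $\sigma$, then
$$I\ge c_0(V\log K+t)\tag{16}$$
for an absolute constant $c_0>0$.

Put $S=V^{-1}\sum_{j,k}g(j,k)$ and $A_\sigma=V^{-1}\sum_jg(j,\sigma_j)$. The FPR constraint gives $p(S-A_\sigma)\le\alpha(1-A_\sigma)$, and in particular $S\le1$. The indicator of $\{0\}\cup\{(j,\sigma_j):j\le V\}$ lies in $\mathcal F_V$ and has FPR $\alpha$. The excess FNR of $g$ is therefore at least
$$r_1(1-A_\sigma)-r_0(S-A_\sigma)\ge G(1-A_\sigma).$$
So success implies the event $E_\sigma=\{S\le1,\ A_\sigma\ge3/4\}$.

If $\sigma$ and $\sigma'$ differ in every coordinate, then $E_\sigma$ and $E_{\sigma'}$ are disjoint. The Hellinger affinity of the two data distributions is then at most $2\sqrt\delta$. This affinity equals
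$$\big(1-(\sqrt p-\sqrt\alpha)^2\big)^m\big(1-(\sqrt{q_1}-\sqrt{q_0})^2\big)^n\ge e^{-2I}.$$
Since $\log2\le t/3$, we obtain $I\ge t/12$.

Next let $\sigma$ be uniform. For fixed $g$ with $S\le1$, $A_\sigma$ is an average of $V$ independent $[0,1]$ variables and has mean $S/K\le1/K$. By Hoeffding [1963, Theorem 1], $E_\sigma$ has probability at most
$$\exp\{-V\,\mathrm{kl}(3/4,1/K)\}\le\exp(-cV\log K),$$
where $\mathrm{kl}$ is the Bernoulli relative entropy.

Let $\bar P_0,\bar P_X$ be the averages of $P_0^\sigma,P_X^\sigma$ over $\sigma$. Then
$$\mathrm{KL}(P_0^\sigma\|\bar P_0)=\min_{z>0}\{\phi(\alpha,z)+(K-1)\phi(p,z)\}\le\phi(\alpha,p),$$
and likewise $\mathrm{KL}(P_X^\sigma\|\bar P_X)\le\phi(q_1,q_0)$. Compare the joint law of $\sigma$ and the data with the law in which the data come from $\bar P_0^{\otimes m}\otimes\bar P_X^{\otimes n}$ independently of $\sigma$. Their divergence is at most $I$. Data processing applied to $E_\sigma$ gives
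$$I\ge(1-\delta)\,cV\log K-\log2 .$$
Together with $\log2\le t/3\le4I$, this proves (16).

We now make three choices that violate (16). Let $\kappa\le1/12$ be a sufficiently small absolute constant.

*The term $\sqrt{d/(n\pi)}$.* Take $K=2$, $p=\alpha$, $r_1=(1+G)/2$ and $r_0=(1-G)/2$, with $G=\kappa\min\{1,\sqrt{d/(n\pi)}\}$. Then $q_0\ge\pi/4$, so $I\le4n\pi G^2\le4\kappa^2d$.

*The term $\varepsilon$.* Take $K=2$ and
$$\eta=\kappa\min\{1,\varepsilon,\pi/\alpha\},\qquad p=\alpha(1+\eta),\qquad\lambda=(1-\pi)\alpha\eta/\pi\le\kappa,$$
with $r_1=(1+\lambda)/2$ and $r_0=(1-\lambda)/2$. Then $q_1=q_0$, so $I\le m\alpha\eta^2\le\kappa^2d$. Also $G=\lambda+r_0\eta/(1+\eta)\ge\lambda+\eta/6$. Either $\eta=\kappa\min(1,\varepsilon)$, or $\pi<\alpha\le1/3$ and $\lambda\ge2\kappa/3$. In both cases $G\ge\kappa\min(1,\varepsilon)/6$.

*The term $\Gamma/\pi$.* If $\varepsilon>1$ or $d>n$, one of the previous choices already gives a constant lower bound. Otherwise $d\le N$. If in addition $\pi>1/2$, then (9) shows that $\Gamma/\pi$ is dominated by the other two terms. So assume $\varepsilon\le1$ and $\pi\le1/2$. Take
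$$\eta=\kappa\min(\Gamma/2,\pi),\quad p=\alpha+\min(\eta,\kappa\gamma),\quad K=\lfloor1/p\rfloor,\quad r_0=0,\quad r_1=(1-\pi)\eta/\pi .$$
Then $G\ge\frac\kappa4\min(1,\Gamma/\pi)$, $q_1=(1-\pi)(\alpha+\eta)$ and $q_0=(1-\pi)p$.

We have $\gamma\le a\le2\alpha L$ and $L\le2\log(1/\alpha)$. Hence
$$p\le\alpha e^{2\kappa L}\le\alpha^{2/3}<1/2 .$$
Thus $K\ge2$ and $\log K\ge\frac12\log(1/p)\ge L/6$. The right side of (16) is at least $c_0D/6$.

Since $x^2/(\alpha+x)$ increases with $x\ge0$ and $\alpha+\kappa\gamma\ge\kappa a$,
$$m\phi(\alpha,p)\le\frac{m\kappa^2\gamma^2}{\alpha+\kappa\gamma}\le\kappa D .$$
If $\eta\le\kappa\gamma$, then $q_1=q_0$. This covers $m\le n$: in that case $z=\sqrt{D/(Na)}\le1$, so $\Gamma\le\gamma/\log2\le2\gamma$. Otherwise $N=n$ and $p\ge\kappa a$, so
$$n\phi(q_1,q_0)\le\kappa N\Gamma\log(1+\Gamma/a)\le2\kappa D .$$
The last step uses $\Gamma/a=z^2/\log(1+z)\le z(1+z)$, which gives $1+\Gamma/a\le(1+z)^2$. Hence $I\le3\kappa D$.

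For small $\kappa$, all three choices contradict (16). The largest of the resulting values of $G$ is at least $c\min(1,\rho)$. ■

## Appendix B: Deviation inequalities

We use the following standard facts. Let $\mathcal H$ be a countable binary class of VC dimension at most $W$, where $W\ge1$.

- *Sauer's lemma.* The class has at most $\sum_{i\le W}\binom ki\le(e+ek/W)^W$ patterns on $k$ points.
- *Packing* [Haussler, 1995]. For any probability $Q$, an $\eta$-separated subset of $\mathcal H$ in $L_1(Q)$ has log-cardinality at most $CW\log(e+1/\eta)$.
- *Local deviations.* Let $\hat P$ be the empirical measure of $k$ independent draws from $P$. For a measurable set $B$, $v>0$ and $x\ge1$, with probability at least $1-e^{-x}$,
$$\sup_{h\in\mathcal H:\,P(h\mathbf 1_B)\le v}|(\hat P-P)(h\mathbf 1_B)|\le C\Big(\sqrt{\frac{vJ}k}+\frac Jk\Big),\qquad J=W\log\Big(e+\frac{P(B)}v\Big)+x.\tag{17}$$

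Inequality (17) is Corollary 5.1 of Chernozhukov et al. [2014], with envelope $\mathbf 1_B$ and variance bound $\min(v,P(B))$, followed by the concentration inequality of Bousquet [2002].

**Lemma 7** *With $\hat P,k,B,x$ as above and $0<s\le1$, with probability at least $1-e^{-x}$ all $f\in\mathcal F$ satisfy*
$$(1-s)P(f\mathbf 1_B)\le\hat P(f\mathbf 1_B)+\frac C{sk}\Big(V\log\Big(e+\frac{s^2kP(B)}V\Big)+x\Big).$$

**Proof** Call the last bracket $J_0$, and put $\nu=C_0J_0/(s^2k)$ with $C_0\ge1$. For each $j\ge0$, apply (17) with $v=2^j\nu$ and with $x+j+1$ in place of $x$. The failure probabilities sum to less than $e^{-x}$. Since $\nu\ge V/(s^2k)$, we have $J\le(j+2)J_0$. The $j$th deviation is therefore at most
$$C\Big(\sqrt{2^j(j+2)/C_0}+(j+2)/C_0\Big)s\nu\le2^{j-1}s\nu$$
for $C_0$ large. Given $f$, take the least $j$ with $P(f\mathbf 1_B)\le2^j\nu$. Its deviation is at most $sP(f\mathbf 1_B)+s\nu$. ■

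**Lemma 8** *Define $\hat{\mathcal F}$ by (6) from a nominal block of size between $m/10$ and $m$. Fix $f^*\in\mathcal F$ with $P_0f^*\le\alpha$. For suitable absolute constants $c_1,C_1$, w.h.p.*
$$f^*\in\hat{\mathcal F}\subset\mathcal F_a:=\{f\in\mathcal F:P_0f\le C_1a\}.$$

**Proof** Membership of $f^*$ follows from Bernstein's inequality, which fixes $c_1$. For the inclusion, use Lemma 7 with $B=\mathcal X$ and $s=1/2$. It suffices to note that $\alpha+\tau\le Ca$ and
$$V\log(e+m/V)+t\le VL+m\bar\alpha+t\le2ma .\qquad■$$

Call a countable binary class *small* if its VC dimension is at most $C_2V$ and its members have $P_0$-mass at most $C_2a$. By Sauer's lemma, we can fix an absolute $C_2\ge1$ for which the classes
$$\mathcal F_a,\qquad\{|f-f^*|:f\in\mathcal F_a\},\qquad\{f\mathbf 1_{\{u\le v\}}:f\in\mathcal F_a,\ v\in\mathbb Q\}$$
are small, for every fixed $u$ and every $f^*$ with $P_0f^*\le\alpha$. In the next lemma, each unlabeled point is generated by first drawing its hidden label.

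**Lemma 9** *Let $\mathcal H$ be small. Consider a nominal block of size between $m/10$ and $m$, and an unlabeled block of size $k\ge N/10$. W.h.p. the following hold for all $h\in\mathcal H$.*

*(i) $|(\hat P_0-P_0)h|\le C\gamma$.*

*(ii) The sum of $h-P_0h$ over the nominal points of the unlabeled block has absolute value at most $Ck\Gamma$.*

*(iii) The unlabeled block contains at most $C(k\pi+t)$ novelties, and*
$$|(\hat P_X-P_X)h|\le C\big(\Gamma+\sqrt{\pi d/k}+d/k\big).$$

**Proof** Since $a\ge\bar\alpha$, inequality (17) with $B=\mathcal X$ and $v=C_2a$ has $J\le CD$. With (5), this proves (i).

For (ii), condition on the labels. Put $z=\sqrt{D/(ka)}$ and $\ell=D/\log(1+z)$. The function $k\mapsto k\log(1+\sqrt{D/(ka)})$ is increasing, so $\ell\le10k\Gamma$. It suffices to bound the sum by $C\ell$.

If $z\le1$, then (17) bounds it by $C(\sqrt{kaD}+D)\le CD/z\le C\ell$.

If $z>1$, then $kP_0h\le C_2D/z^2\le C_2\ell$, so we need only bound the number of points where $h=1$. Adding points can only increase this number, so assume there are exactly $k$ draws from $P_0$. Put
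$$b=\min(1,C_2a),\qquad r=\lceil C_0\ell\rceil,\qquad k'=\lceil r/(2b)\rceil .$$
As $r/(kb)\ge C_0z/C_2$, a large $C_0$ ensures $r/(kb)\ge8e(1+z)$. In particular $k'\ge4k$ and $bk'\le r$.

Draw $k'-k$ further points from $P_0$. Suppose some $h$ has at least $r$ ones among the first $k$ points. By Markov's inequality, with conditional probability at least $1/2$ the same $h$ has at most $r$ ones among the new points.

Now condition on all $k'$ points and permute them uniformly. A pattern with $M$ ones can have both properties only if at least $j=\max(r,\lceil M/2\rceil)$ of its ones land in the first $k$ positions. This has probability at most
$$\binom Mj(k/k')^j\le(4k/k')^j\le(8kb/r)^r .$$
With $W=C_2V$, the number of patterns is at most
$$\sum_{i\le W}\binom{k'}i\le b^{-W}(1+b)^{k'}\le e^{WL+r}.$$
The probability that some $h$ has at least $r$ ones among the original points is therefore at most
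$$2e^{WL}(8ekb/r)^r\le2e^{WL}(1+z)^{-r}\le2e^{WL-C_0D}.$$
This is below $\delta/100$ for $C_0$ large. Otherwise every count is at most $r-1<C_0\ell$, which proves (ii).

For (iii), let $k_1$ be the number of novelties. Bernstein's inequality gives $|k_1-k\pi|\le C(\sqrt{k\pi t}+t)$ w.h.p. Write
$$k(\hat P_X-P_X)h=\sum_{\text{nominal}}(h-P_0h)+\sum_{\text{novel}}(h-P_1h)+(k_1-k\pi)(P_1h-P_0h).$$
The first sum is bounded in (ii). By (17) with $v=1$, the second is w.h.p. at most $C(\sqrt{k_1d}+d)$ in absolute value. The last term is at most $|k_1-k\pi|$ in absolute value. Adding these bounds gives (iii). ■
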